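# The cost of a scenario in the minmax regret 1-center problem on a network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the minmax regret 1-center problem can be solved on a network with $n$ nodes, $m$ edges and $q$ demand scenarios, when $q$ and the data are polynomially bounded integers. Under the 3-Orthogonal Vectors conjecture, the time $mnq$ cannot be improved by a polynomial factor, even after polynomial preprocessing of the network. For sparse networks, the ordinary Orthogonal Vectors (OV) conjecture suffices.

We then allow an error of $\varepsilon$ times the minmax cost. When $q$ is a large enough power of $n$, we obtain a time per scenario of essentially $m/\varepsilon$, which is optimal for $\varepsilon=n^{-\eta}$, $0<\eta\le1$, under the same conjectures. For constant $\varepsilon$ and dense networks, there is a threshold at $1-1/\sqrt2$. Below it, a scenario requires essentially $m$ time under the OV conjecture. Above it, and again for large $q$, a randomized algorithm spends essentially $n^{3/2}$ time per scenario.

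**Key words:** Robustness, 1-center location problem, Discrete scenarios, Conditional lower bounds.

## 1 Introduction

An emergency facility stays in place for much longer than the demand forecasts used to site it remain valid. Planners therefore compare sites under many forecasts, and it is natural to ask how much computation each additional forecast requires.

The *absolute 1-center* problem asks for a point of a network, possibly inside an edge, whose largest weighted distance to the nodes is minimum. It goes back to Hakimi [8]. Kariv and Hakimi [10] solved it in $O(mn\log n)$ time on a network with $n$ nodes and $m$ edges.

When the weights are uncertain, a standard approach is to minimize the maximal regret [11]. For interval weights, Averbakh and Berman [6] gave an $O(mn^2\log n)$ algorithm. Yu, Lin and Wang [17] reduced this to $O(mn\log n)$, which is the bound of [10] for known weights.

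Aloulou, Kalaï and Vanderpooten [5] considered a list of $q$ scenarios instead, and obtained $O(mnq(\log n+q))$ time. Their method begins by solving $q$ separate 1-center problems. The term in $q^2$ is easy to remove: on each edge, the maximal regret is the upper envelope of at most $2nq$ segments, so Hershberger's algorithm [9] gives $O(mnq\log(nq))$ time in total. What remains is a cost of about $mn$ per scenario, although a scenario consists of only $n$ numbers and all scenarios share one network.

The closest lower bounds that we know are those of Roditty and Vassilevska Williams [14] for the diameter of a sparse graph, and of Abboud, Vassilevska Williams and Wang [2] for its vertex radius. We borrow from them the idea of representing the coordinates of Boolean vectors by nodes. These conditional bounds concern one instance without node weights. They do not tell whether work can be shared between scenarios.

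In this paper, we determine how far such sharing can go. We allow an error of $\varepsilon$ times the minmax cost, and we assume polynomially bounded integer data. Table 1 summarizes the results.

| accuracy | lower bound | conjecture used | upper bound |
|---|---|---|---|
| exact | $mn$ (Theorem 1) | 3-OV; OV if $m=O(n)$ | $mn$ ([5, 9, 10]) |
| $\varepsilon=n^{-\eta}$, $0<\eta\le 1$ | $m/\varepsilon$ (Theorem 1) | 3-OV; OV if $m=O(n)$ | $m/\varepsilon$ (Theorem 3) |
| constant $\varepsilon<1-1/\sqrt2$ | $m$, if $m=n^\mu$, $\mu>1$ (Theorem 2) | OV | $m$ (Theorem 3) |
| constant $\varepsilon>1-1/\sqrt2$ | | | $n^{3/2}$, randomized (Theorem 4) |

Table 1: Time per scenario, up to factors $n^\delta$ with $\delta>0$ arbitrarily small. Theorems 3 and 4 have an additional cost $n^{O(1)}$ that does not depend on $q$.

Section 2 states the problem and the conjectures. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 works through a small instance, and the last section lists what remains open.

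## 2 Notations and problem formulation

Let $G=(V,E)$ be a connected simple graph with nodes $v_1,\dots,v_n$ and $m$ edges of positive integer lengths. A *point* is a node or a point inside an edge, and $d(x,y)$ is the shortest-path distance between points. Each of the $q$ scenarios $s\in S$ gives a nonnegative integer weight $w_i^s$ to each node $v_i$. Lengths, weights and $q$ are bounded by a fixed polynomial in $n$, and operations on $O(\log n)$-bit numbers take constant time.

The cost of a point $x$ under $s$, the optimal cost under $s$, and the maximal regret of $x$ are
$$D^s(x)=\max_i w_i^s\,d(x,v_i),\qquad r^s=\min_{x\in G}D^s(x),\qquad R(x)=\max_{s\in S}\,(D^s(x)-r^s).$$
A *robust center* is a point minimizing $R$. The minmax regret and the minmax cost are
$$R^*=\min_{x\in G}R(x),\qquad C^*=\min_{x\in G}\max_{s\in S}D^s(x).$$
Clearly $R^*\le C^*$, and $r^s\le C^*$ for every $s$. An *$\varepsilon$-solution* is a point $x$ together with a number $\hat R$ such that
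$$R(x)\le\hat R\le R^*+\varepsilon C^*.\tag{1}$$
We measure the error against $C^*$ because the lower bound for the exact problem already applies to testing whether $R^*=0$. It therefore applies to approximating $R^*$ within any factor.

Vectors of $\{0,1\}^h$ are *orthogonal* if there is no coordinate in which all of them equal 1. In the $k$-OV problem, we are given $k$ lists of $N$ such vectors. We must decide whether orthogonal vectors can be chosen, one from each list.

**$k$-OV conjecture** (see [1, 7]). *For no $\delta>0$ can $k$-OV be solved by a bounded-error randomized algorithm in $N^{k-\delta}h^{O(1)}$ time.*

We use $k=3$ and the weaker case $k=2$, called the OV conjecture. Both were traditionally derived from the Strong Exponential Time Hypothesis. A refutation of that hypothesis has recently been announced (see [3]), and the 3SUM and APSP hypotheses have been refuted [4]. We use none of these three, and we know of no refutation of the conjecture above. Our proofs are explicit reductions, which remain valid whatever its fate.

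The algorithms rely on no conjecture. They use a theorem of Lotti and Romani [12]: for every $\delta>0$, there is a $k$ such that an $N\times N$ matrix and an $N\times N^k$ matrix can be multiplied in $O(N^{k+1+\delta})$ operations. Grouping vectors into batches of $N^k$ gives the following form.

**Fact 1** *For every $\delta>0$, a matrix with at most $N$ rows and columns can be multiplied by $Q$ vectors in $O(N^{1+\delta}Q)+N^{O(1)}$ time, if all entries are $O(\log N)$-bit integers.*

Here and below, the exponent of the additive term depends on $\delta$.

## 3 Lower bounds

### 3.1 Principle

We store some vectors in the network and the others in the scenarios. The network has a node $p$ with the same cost $\theta$ under all these scenarios. A scenario admits a better location than $p$ exactly when one of its vectors belongs to an orthogonal tuple. One more scenario then makes this event visible in the regret.

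**Lemma 1** *Suppose that $D^s(p)=\theta$ for all $s\in S$ and that all weights are at most $\bar w$. Let $\Delta=\theta-\min_{s\in S}r^s$ and $H\ge1$. Add a scenario with weight $H\bar w$ at $p$ and $0$ elsewhere. The new instance satisfies*
$$C^*\le\theta\qquad\text{and}\qquad\frac{H}{H+1}\,\Delta\le R^*\le\Delta.$$

**Proof:** The added scenario has optimal cost $0$. The two upper bounds are given by the point $p$. For $s\in S$ we have $D^s(x)\ge\theta-\bar w\,d(x,p)$. Hence
$$R(x)\ge\max\{H\bar w\,d(x,p),\ \Delta-\bar w\,d(x,p)\}\ge \frac{H}{H+1}\,\Delta.\qquad\square$$

### 3.2 A network for high accuracy

In the first network, the ends of an edge select two vectors, and the position along the edge selects a third.

Let $A$ and $B$ be lists of vectors of $\{0,1\}^h$, let $T\ge1$ be an integer, and put $L=10T$. The nodes are:

- *ports* $u_a$ for $a\in A$ and $u'_b$ for $b\in B$;
- *hubs* $p_j$ and $p'_j$ for $0\le j\le h$, with $p=p_0$;
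- *clients* $c_{kj}$ for $0\le k<T$ and $1\le j\le h$;
- *guards* $g$, $g'$ and $g''$.

With the convention $a_0=b_0=0$, the edges are as follows, for all values of the indices.

| edge | length | edge | length |
|---|---|---|---|
| $u_ap_j$ | $1+a_j$ | $u'_bp'_j$ | $1+b_j$ |
| $c_{kj}p_j$ | $2L-k-2$ | $c_{kj}p'_j$ | $2L+k-1$ |
| $g'p_0,\ g''p_0$ | $3L$ | $g'p'_0,\ g''p'_0$ | $2L-1$ |
| $gp_0$ | $2L-T-1$ | $u_au'_b$ (a *link*) | $2L$ |

A scenario $s$ is described by $T$ vectors $z^0,\dots,z^{T-1}$. It gives weight 1 to the guards and to the clients $c_{kj}$ with $z^k_j=1$. All other weights are 0.

**Lemma 2** *We have $D^s(p)=3L$. If some triple $(a,b,z^k)$ is orthogonal, then $3L-T\le r^s\le 3L-\frac12$. Otherwise $r^s=3L$.*

**Proof:** Let $P$ be the subnetwork formed by the edges $u_ap_j$, and $P'$ the one formed by the edges $u'_bp'_j$. Every path from $P$ to $P'$ has length at least $2L$. Moreover, $d(u_a,p_j)=1+a_j$ and $d(u'_b,p'_j)=1+b_j$, since all other paths between these nodes have length at least 3.

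The guards $g'$ and $g''$ are at distance $3L$ from $p$. The guard $g$ and the clients are within distance $2L+1$ of $p$. Thus $D^s(p)=3L$.

Let $x(a,b,t)$ be the point at distance $L+t$ from $u_a$ along the link $u_au'_b$. For $0\le t\le T$, its shortest paths to the hubs of $P$ pass through $u_a$, and those to the hubs of $P'$ pass through $u'_b$. So $x=x(a,b,t)$ satisfies
$$d(x,g)=3L+t-T,\qquad d(x,g')=d(x,g'')=3L-t,\tag{2}$$
$$d(x,c_{kj})=3L+\min\{t-k-1+a_j,\ k-t+b_j\}.\tag{3}$$

Suppose that $(a,b,z^l)$ is orthogonal, and take $t=l+\frac12$. The minimum in (3) is at most $-\frac12$ unless $l-k+a_j\ge1$ and $k-l+b_j\ge1$. These inequalities force $k=l$ and $a_j=b_j=1$, and then $c_{kj}$ has weight 0. Together with (2), this gives $r^s\le3L-\frac12$.

Conversely, let $x$ be any point with $D^s(x)<3L$. By the symmetry between $g'$ and $g''$, we may assume that $x$ is neither $g''$ nor inside an edge incident to $g''$. A shortest path from $x$ to $g''$ then ends with the whole edge $p'_0g''$, so $d(x,p'_0)<L+1$. In particular, $x$ is not on the edge $gp_0$. The guard $g$ therefore gives $d(x,p_0)<L+T+1$.

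Both distances are smaller than $2L$, so $x$ is in neither $P$ nor $P'$. Hence $x$ lies inside a link, or inside a two-edge path that joins $P$ to $P'$ through a client or a guard. The shortest paths from $x$ to $p_0$ and $p'_0$, being shorter than $2L$, leave this link or path through its ends in $P$ and $P'$ respectively. Its length is thus less than $2L+T+2$. The two-edge paths have length at least $4L-3$, which excludes them.

So $x=x(a,b,t)$, and the two distance bounds read $0<t<T$. By (2), $D^s(x)>3L-T$. Let $k=\lfloor t\rfloor$. If $a_j=b_j=z^k_j=1$ for some $j$, then (3) gives $D^s(x)\ge3L$, a contradiction. Hence $(a,b,z^k)$ is orthogonal. $\square$

### 3.3 A network for constant accuracy

In the second network, one end of an edge selects a stored vector and the other selects a vector of the scenario.

Fix a rational number $\alpha$ with $1<\alpha<\sqrt2$. Let $A$ be a list of vectors of $\{0,1\}^h$ and let $T\ge2$. The nodes are ports $u_a$ ($a\in A$) and $u'_k$ ($1\le k\le T$), clients $c_{kj}$ ($1\le k\le T$, $1\le j\le h$), guards $g,g'$, and $p$. The edges are:

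- all links $u_au'_k$, of length 2;
- all edges $gu_a$ and $g'u'_k$, of length 1;
- the edges $c_{kj}u_a$ with $a_j=0$ and $c_{kj}u'_l$ with $l\ne k$, of length $2\alpha-1$;
- an edge of length $2\alpha-1$ from $p$ to each port.

A scenario $s$ is described by vectors $z^1,\dots,z^T$. It gives weight $\alpha$ to the guards, weight 1 to the clients $c_{kj}$ with $z^k_j=1$, and weight 0 to the other nodes. Multiplying all lengths and weights by the denominator of $\alpha$ makes them integers and preserves all ratios of costs.

**Lemma 3** *We have $D^s(p)=2\alpha^2$. If some pair $(a,z^k)$ is orthogonal, then $r^s\le2\alpha$. Otherwise $r^s=2\alpha^2$.*

**Proof:** The node $p$ is at distance $2\alpha$ from the guards and at distance $4\alpha-2\le2\alpha^2$ from the clients. This proves the first claim.

Suppose that $(a,z^k)$ is orthogonal. Every client of positive weight is then adjacent to $u_a$ or to $u'_k$. The midpoint of $u_au'_k$ is within distance $2\alpha$ of these clients and within distance 2 of the guards. Its cost is at most $2\alpha$.

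Conversely, let $D^s(x)<2\alpha^2$. Both guards are then at distance less than $2\alpha<3$ from $x$. Distinct ports are at distance at least 2, so $d(u_a,g')\ge3$ and $d(u'_k,g)\ge3$. The clients and $p$ are at distance at least $2\alpha$ from both guards, and $d(g,g')=4$.

It follows that both ends of an edge at $u_a$, other than a link, are at distance at least $2\alpha$ from $g'$. Such an edge cannot contain $x$. The same holds at $u'_k$ with $g$. Every edge has a port as an end, so $x$ lies on a link $u_au'_k$, say at distance $y$ from $u_a$.

The guards give $1+y<2\alpha$ and $3-y<2\alpha$. Thus both $y$ and $2-y$ exceed $3-2\alpha$. If $a_j=z^k_j=1$ for some $j$, then $c_{kj}$ has weight 1 and is adjacent to neither end of the link. It can be reached only through a third port, so
$$D^s(x)\ge d(x,c_{kj})>(3-2\alpha)+2+(2\alpha-1)=4>2\alpha^2.$$
This is a contradiction, so $(a,z^k)$ is orthogonal. $\square$

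### 3.4 Reductions

Fix constants $\mu\in[1,2]$ and $\gamma\ge0$. A *$(\mu,\gamma)$-instance* of order $n$ has at most $n$ nodes, $n^\mu$ edges and $n^\gamma+1$ scenarios. An *algorithm with preprocessing* first receives the network and may work on it for any fixed polynomial time. Only the time spent after it receives the scenarios is counted. In particular, the distance matrix is free, as in [5]. The algorithm may be randomized with bounded error.

We absorb the preprocessing by the usual device of cutting an instance into small blocks (see, e.g., [16]).

**Theorem 1** *Let $0<\eta\le1$ and $\delta>0$. Assume the 3-OV conjecture or, if $\mu=1$, only the OV conjecture. Even for weights in $\{0,1\}$, no algorithm with preprocessing does any of the following on all $(\mu,\gamma)$-instances:*

1. *compute an $n^{-\eta}$-solution in $O(n^{\mu+\gamma+\eta-\delta})$ time;*
2. *decide whether $R^*=0$ in $O(n^{\mu+\gamma+1-\delta})$ time;*
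3. *compute a robust center, even without its regret, in $O(n^{\mu+\gamma+1-\delta})$ time.*

**Proof:** Suppose that such an algorithm exists, with preprocessing time $O(n^c)$, $c\ge2$. In cases 2 and 3, put $\eta=1$. We may assume $\delta\le\eta$.

Take a 3-OV instance with $N$ vectors per list, and set
$$c'=2(c+\gamma),\qquad \nu=\lfloor N^{1/c'}\rfloor,\qquad T=\lfloor\nu^\eta\rfloor,\qquad q_0=\lfloor\nu^\gamma\rfloor.$$
Cut the three lists into blocks of $\nu$, $\lfloor\nu^{\mu-1}\rfloor$ and $Tq_0$ vectors respectively, repeating vectors to fill the last blocks.

For each pair of blocks $A,B$ from the first two lists, build and preprocess the network of Section 3.2. It has $O(\nu h)$ nodes and $O(\nu^\mu h)$ edges. Each block of the third list describes $q_0$ scenarios on it. With one more scenario, we obtain a $(\mu,\gamma)$-instance of order $n=c_0\nu h$, where $c_0$ is a large constant. We choose $c_0$ so that $n^{-\eta}<1/(120T)$ also holds.

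Let $\Delta=3L-\min_s r^s$, the minimum being over the $q_0$ scenarios. By Lemma 2, $\frac12\le\Delta\le T$ if the three blocks contain an orthogonal triple, and $\Delta=0$ otherwise. We show that one run of the algorithm tells which case holds.

*Cases 1 and 2.* Add the scenario of Lemma 1 with $H=\bar w=1$. Then $R^*\ge\frac14$ if $\Delta>0$, and $R^*=0$ otherwise. Since $n^{-\eta}C^*\le 30Tn^{-\eta}<\frac14$, the number $\hat R$ of (1) also separates these possibilities.

*Case 3.* Add instead a scenario with weight 1 at $g$ and 0 elsewhere. Let $\ell=2L-T-1$ be the length of $pg$. The point of this edge at distance $y$ from $p$ has cost $3L+y$ under the first $q_0$ scenarios. Its maximal regret is therefore $\max\{\Delta+y,\ell-y\}$. Points outside this edge have maximal regret at least $\ell$. As $\Delta<\ell$, the unique robust center is given by $y=(\ell-\Delta)/2$, which determines $\Delta$.

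There are at most $N^2$ networks, so building and preprocessing them takes $N^2\nu^ch^{O(1)}\le N^{5/2}h^{O(1)}$ time. There are $O(N^3/\nu^{\mu+\gamma+\eta})$ runs. Each takes $\nu^{\mu+\gamma+\eta-\delta}h^{O(1)}$ time, including the time to write its $O(\nu^{1+\gamma}h)$ weights. Repeating everything $O(\log N)$ times and taking majorities makes all answers correct with high probability. The total time is $(N^{5/2}+N^{3-\delta/c'})h^{O(1)}\log N$, contrary to the 3-OV conjecture.

If $\mu=1$, start from an OV instance and insert a second list that consists of the all-ones vector alone. Both terms of the total are divided by $N$, contrary to the OV conjecture. $\square$

**Theorem 2** *Let $\mu>1$, $\delta>0$ and $0\le\varepsilon<1-1/\sqrt2$ be constants. Under the OV conjecture, no algorithm with preprocessing computes $\varepsilon$-solutions of all $(\mu,\gamma)$-instances in $O(n^{\mu+\gamma-\delta})$ time. This holds even when lengths and weights are bounded by a constant depending on $\varepsilon$.*

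**Proof:** Suppose that such an algorithm exists. We may assume $\delta\le\mu-1$. Choose a rational $\alpha\in(1,\sqrt2)$ and an integer $H$ such that $\varepsilon<\frac{H}{H+1}(1-1/\alpha)$. Define $c'$, $\nu$ and $q_0$ as in the previous proof, and let $T=\lfloor\nu^{\mu-1}\rfloor$. For large $N$ we have $2\le T\le\nu$.

Cut the two lists of an OV instance into blocks of $\nu$ and $Tq_0$ vectors. A block of the first list gives a network as in Section 3.3, with $O(\nu h)$ nodes and $O(\nu^\mu h)$ edges. A block of the second list gives $q_0$ scenarios. Add the scenario of Lemma 1, with $\theta=2\alpha^2$. This is a $(\mu,\gamma)$-instance of order $O(\nu h)$.

By Lemmas 1 and 3, if the two blocks contain an orthogonal pair, then
$$\hat R\ge R^*\ge\frac{H}{H+1}\Big(1-\frac1\alpha\Big)\theta>\varepsilon\theta.$$
Otherwise $R^*=0$ and $\hat R\le\varepsilon\theta$. There are at most $N$ networks and $O(N^2/\nu^{\mu+\gamma})$ runs. As before, the total time is $(N^{3/2}+N^{2-\delta/c'})h^{O(1)}\log N$, contrary to the OV conjecture. $\square$

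## 4 Solution methods

### 4.1 Principle

We now show that the exponent in Theorem 1 and the constant in Theorem 2 cannot be increased. As in [5], we first deal with the optimal costs $r^s$ and then minimize the regret. The difference is that we estimate all the $r^s$ together. The distance matrix is computed once, at the start.

Let $\kappa=O(n)$ be a positive integer and let $\sigma=1+1/\kappa$. Let $Z$ be a polynomially bounded power of two that exceeds 8 times every length, weight, distance and weighted distance. Define
$$\Gamma=\{\,jb/(2\kappa)\ :\ j=0,1,\dots,2\kappa;\ \ b=1,2,4,\dots,Z\,\}.$$
This set has $O(\kappa\log n)$ elements. Any $z\in[0,Z]$ lies between consecutive elements of $\Gamma$ that differ by at most $\max\{z,\frac12\}/\kappa$. Write $z^+$ for the least element of $\Gamma$ that is at least $z$. Then
$$z\le z^+\le\sigma z\quad\text{if } z\ge\tfrac12\text{ or } z\text{ is a multiple of }1/(2\kappa).\tag{4}$$

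Let $X$ be the set of points whose distance along an edge from one of its ends belongs to $\Gamma$. We have $|X|=O(\kappa m\log n)$. All distances from points of $X$ to nodes are multiples of $1/(2\kappa)$.

**Lemma 4** *For every point $x$, there is $x'\in X$ with $d(x',v)\le\sigma\, d(x,v)$ for all nodes $v$.*

**Proof:** Let $u$ be the nearer end of an edge containing $x$, at distance $t$. Every node other than $u$ is at distance at least $\max\{t,\frac12\}$ from $x$. Move $x$ toward $u$ until it reaches $X$. The move has length at most $\max\{t,\frac12\}/\kappa$ and does not increase the distance to $u$. $\square$

**Lemma 5** *Given numbers $\underline r^s$ with $(1-\varepsilon')r^s\le\underline r^s\le r^s$ for all $s$, an $(\varepsilon'+6/\kappa)$-solution can be computed in $O(\kappa nq\log n)+n^{O(1)}$ time.*

**Proof:** Tabulate $f_i(z)=\max_s(w_i^sz-\underline r^s)$ for all $i$ and all $z\in\Gamma$. Return a point of $X$ that minimizes $F(x)=\max_if_i(d(x,v_i)^+)$, together with $\hat R=F(x)$. Clearly $F\ge R$ on $X$.

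Let $x^*$ be a robust center. Then $D^s(x^*)\le R^*+r^s\le2C^*$ for every $s$. By (4), the point $x'$ that Lemma 4 gives for $x^*$ satisfies
$$F(x')\le\max_s\big(\sigma^2D^s(x^*)-r^s\big)+\varepsilon'C^*\le R^*+2(\sigma^2-1)C^*+\varepsilon'C^*.$$
Finally, $\sigma^2-1\le3/\kappa$. $\square$

### 4.2 Arbitrary accuracy

**Theorem 3** *For every fixed $\delta>0$ and all $\varepsilon\in[1/n,1]$, an $\varepsilon$-solution can be computed deterministically in $O(q\,m\,n^\delta/\varepsilon)+n^{O(1)}$ time.*

**Proof:** Take $\kappa=\lceil8/\varepsilon\rceil$ and define
$$\tilde r^s=\min_{x\in X}\max_iw_i^s\,d(x,v_i)^+.$$
By Lemma 4 and (4), $r^s\le\tilde r^s\le\sigma^2r^s$. Lemma 5 thus applies with $\underline r^s=\tilde r^s/\sigma^2$ and $\varepsilon'=2/\kappa$. It remains to compute the $\tilde r^s$.

Consider the 0–1 matrix with rows $x\in X$ and columns $(i,z)$, $z\in\Gamma$, whose entry is 1 when $d(x,v_i)^+=z$. Both dimensions are $O(\kappa m\log n)$. For a scenario $s$ and a number $\lambda$, form the 0–1 vector whose entry $(i,z)$ is 1 when $w_i^sz>\lambda$. The product has a zero entry if and only if $\tilde r^s\le\lambda$.

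Each $\tilde r^s$ is a polynomially bounded multiple of $1/(2\kappa)$. We run the $q$ binary searches in parallel. They take $O(\log n)$ rounds, and each round multiplies the matrix by $q$ vectors. Fact 1, applied with a smaller $\delta$, gives the bound. $\square$

### 4.3 Estimating an optimal cost within a factor $\sqrt2$

To spend less than $m$ time on a scenario, we must avoid examining the edges one at a time. We show that, at the price of a factor $\sqrt2$, the test of an edge reduces to a condition on each end and one equality between the two ends.

In the rest of Section 4, $\alpha=\sqrt2$ and $\beta=\alpha-1$. These numbers satisfy
$$\alpha\beta=2-\alpha=1-\beta,\qquad\beta(1+\alpha)=1.$$

Let $I$ be a nonempty set of node indices with radii $\rho_i>0$. A point $x$ is *good* if $d(x,v_i)\le\alpha\rho_i$ for all $i\in I$. Fix an index $j\in I$ of smallest radius, and write $\rho=\rho_j$. For a node $u$ and $t\ge0$, let
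$$J(u,t)=\{i\in I: d(u,v_i)+t\le\rho_i\}.$$
A *guess* is a triple $(t,t',\rho')$ with $\rho'\ge\rho$, $t>\beta\rho$ and $t'>\beta\rho'$. For a guess, put
$$\tau=\min\{2t+\beta\rho',\ 2t'+\beta\rho\}.$$

**Lemma 6** *Every guess satisfies at least one of the inequalities*
$$\text{(a) }\ \beta(\tau+\rho)\ge2t,\qquad\text{(b) }\ \beta(\tau+\rho')\ge2t',\qquad\text{(c) }\ \beta(\tau+\rho')\ge2(\rho-t').$$

**Proof:** Suppose that (b) and (c) fail. Combining their negations with coefficients $\alpha/2$ and $1-\alpha/2$ gives
$$\beta(\tau+\rho')<\alpha t'+(2-\alpha)(\rho-t')=\beta(2t'+\alpha\rho).$$
As $\rho'\ge\rho$, we get $\tau<2t'+\beta\rho$. Hence $\tau=2t+\beta\rho'$.

Combining the same negations with coefficients $\frac12$ and $\frac12$ now gives $\beta(2t+\alpha\rho')<\rho$. So $2\beta t<(1-\alpha\beta)\rho=\beta\rho$, that is, $2t<\rho$. Therefore
$$\beta(\tau+\rho)\ge\beta(2t+\alpha\rho)\ge2t\,\beta(1+\alpha)=2t.\qquad\square$$

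A guess determines a number $y$ and a partition of $I$ into sets $I_0,I_1,I_2$. The indices with $\rho'\le\rho_i\le\tau$ form $I_0$. Those with $\rho_i<\rho'$ go to $I_2$. The remaining indices are called *light*. They satisfy $\rho_i\ge\rho'$ and $\rho_i>\tau$, and we treat them according to the first inequality of Lemma 6 that holds:

- in case (a), $y=t-\beta\rho$ and all light indices go to $I_1$;
- in case (b), $y=t+\beta\rho'$ and all light indices go to $I_2$;
- in case (c), $y=t+\beta\rho'$, and a light index $i$ goes to $I_2$ if $d(v_j,v_i)\le\rho+\rho_i-2t'$ and to $I_1$ otherwise.

Put $y'=t+t'-y$. In every case, $0<y\le t+\beta\rho'$ and $0<y'\le t'+\beta\rho$. Hence, for any nodes $u$ and $v$,
$$i\in J(u,t)\text{ and }\rho_i\ge\rho'\ \Longrightarrow\ d(u,v_i)+y\le\alpha\rho_i,\tag{5}$$
$$i\in J(v,t')\ \Longrightarrow\ d(v,v_i)+y'\le\alpha\rho_i.\tag{6}$$

An oriented edge $(u,v)$ *fits* the guess if its length is at most $t+t'$ and the following conditions hold:

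- (F1) $d(u,v_i)+y\le\alpha\rho_i$ for all $i\in I_1$;
- (F2) $d(v,v_i)+y'\le\alpha\rho_i$ for all $i\in I_2$;
- (F3) $I_0\cap J(u,t)=I_0\setminus J(v,t')$.

**Lemma 7** *(i) An edge that fits a guess contains a good point.*

*(ii) Suppose that no node is good. Let $t,t'\ge0$, and let $(u,v)$ be an edge of length at most $t+t'$ such that $J(u,t)\cup J(v,t')=I$ and $j\in J(v,t')$. Then $(u,v)$ fits a guess $(t,t',\rho')$ in which $\rho'$ is one of the radii.*

**Proof:** (i) Since $y+y'=t+t'$, some point of the edge is within distance $y$ of $u$ and within distance $y'$ of $v$. This point is good: use (F1) for $I_1$, (F2) for $I_2$, and (F3) with (5) and (6) for $I_0$.

(ii) Write $J=J(u,t)$ and $J'=J(v,t')$. The triangle inequality gives, for every $i\in I$,
$$d(u,v_i)\le\rho_i+t,\qquad d(v,v_i)\le\rho_i+t'.\tag{7}$$
As $u$ is not good, (7) implies $t>\beta\rho$. As $v$ is not good, some $i$ has $d(v,v_i)>\alpha\rho_i$. This index lies in $J$, and $t'>\beta\rho_i$ by (7). Let $\rho'$ be the smallest radius in $J$. Then $(t,t',\rho')$ is a guess.

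Suppose that some $k\in I_0$ lies in both $J$ and $J'$. Since $\rho_k\le\tau$, we get
$$d(v_k,v_i)\le\rho_k+\rho_i-2t\le\rho_i+\beta\rho'\le\alpha\rho_i\quad\text{for }i\in J,$$
$$d(v_k,v_i)\le\rho_k+\rho_i-2t'\le\rho_i+\beta\rho\le\alpha\rho_i\quad\text{for }i\in J'.$$
The node $v_k$ would be good, which is excluded. This proves (F3).

We turn to (F1) and (F2). An index with $\rho_i<\rho'$ lies in $J'$, and (6) applies. Now let $i$ be light, so that $\rho_i+\beta\tau\le\alpha\rho_i$.

In case (a), (7) gives $d(u,v_i)+y\le\rho_i+2t-\beta\rho\le\rho_i+\beta\tau$.

In case (b), (7) gives $d(v,v_i)+y'\le\rho_i+2t'-\beta\rho'\le\rho_i+\beta\tau$.

In case (c), recall that $d(v,v_j)\le\rho-t'$. If $i\in I_2$, then
$$d(v,v_i)+y'\le(\rho-t')+(\rho+\rho_i-2t')+(t'-\beta\rho')=\rho_i+2(\rho-t')-\beta\rho'\le\rho_i+\beta\tau.$$
If $i\in I_1$, then $i\notin J'$, since otherwise $d(v_j,v_i)\le\rho+\rho_i-2t'$. So $i\in J$, and (5) applies. $\square$

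### 4.4 Algorithm

From now on $\kappa$ is a constant, so that $|\Gamma|=O(\log n)$. We need two kinds of queries on the network.

- A *sum query* specifies thresholds $b_i$ and $O(\log n)$-bit integers $z_i$. It asks, for every node $u$, for the sum of the $z_i$ over the indices with $d(u,v_i)\le b_i$.
- A *label query* specifies $\ell\in\Gamma+\Gamma$ and two partial labelings $\varphi,\varphi'$ of $V$ by $O(\log n)$-bit integers. It asks whether some oriented edge $(u,v)$ of length at most $\ell$ has $\varphi(u)=\varphi'(v)$.

We handle the first kind by Matoušek's bucketing technique [13]. For the second, we separate frequent and rare values, as is done for node-weighted triangles [15].

**Lemma 8** *For every $\delta>0$, a batch of $Q$ such queries can be answered in $O(n^{3/2+\delta}Q)+n^{O(1)}$ time.*

**Proof:** For each $i$, sort the nodes by distance to $v_i$ and cut the list into $O(\sqrt n)$ groups of $O(\sqrt n)$ consecutive nodes. Form the incidence matrix between the nodes and all $O(n^{3/2})$ groups. In a sum query, the nodes within distance $b_i$ of $v_i$ fill some groups of list $i$ and part of at most one more. Put $z_i$ in the vector entries of the full groups and 0 in the others, and multiply by the matrix. Then add the contributions of the partial groups directly, in $O(n^{3/2})$ time per query.

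In a label query, call a label *frequent* if $\varphi$ gives it to more than $\sqrt n$ nodes. At most $n^{3/2}$ pairs $(u,v)$ have a common label that is not frequent, and we inspect them directly. There are at most $\sqrt n$ frequent labels. For these, use the 0–1 matrix with $O(n\log^2n)$ rows $(v,\ell)$ and $n$ columns $u$ that records the edges $uv$ of length at most $\ell$. For each frequent label, multiply it by the indicator vector of the nodes to which $\varphi$ gives that label. Then read the entries $(v,\ell)$ for which $\varphi'(v)$ is that label.

Neither matrix depends on the queries. Fact 1 gives the bound in both cases. $\square$

A scenario with at most one positive weight has $r^s=0$, and we set $\underline r^s=0$. All other scenarios have $r^s\ge\frac12$ and go through steps 1 and 2 below.

**Algorithm**

1. **Tests** (*in batches, using Lemma 8*)

   **For all** scenarios $s$ and all $\lambda\in\Gamma\setminus\{0\}$ **do**
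   - Set $I=\{i:w_i^s>0\}$ and $\rho_i=\lambda/(w_i^s)^+$ for $i\in I$.
   - List the guesses $(t,t',\rho')$ with $t,t'\in\Gamma$ and $\rho'$ among the radii.
   - Accept $\lambda$ for $s$ if some node is good or some edge fits a listed guess.

2. **Estimates**

   **For all** scenarios $s$ **do** set $\underline r^s=\lambda^s/\sigma^4$, where $\lambda^s$ is the least value accepted for $s$.

3. **Robust location** (*using Lemma 5*)

   Compute a point $x$ and a bound $\hat R$ from the estimates.

**Theorem 4** *For all constants $\varepsilon>1-1/\sqrt2$ and $\delta>0$, an $\varepsilon$-solution can be computed with probability at least $1-1/n$ in $O(q\,n^{3/2+\delta})+n^{O(1)}$ time.*

**Proof:** If $\lambda$ is accepted for $s$, then a good point exists by Lemma 7(i). Hence $r^s\le\alpha\lambda$.

Conversely, let $\lambda\in\Gamma$ satisfy $\lambda\ge\sigma^3r^s$. By Lemma 4, some $x\in X$ has $D^s(x)\le\sigma r^s$. Let $x$ divide an edge $uv$ into parts of lengths $t_0$ and $t_0'$, and put $t=t_0^+$ and $t'=(t_0')^+$. By (4), every $i\in I$ satisfies
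$$(w_i^s)^+\min\{d(u,v_i)+t,\ d(v,v_i)+t'\}\le\sigma^2w_i^s\,d(x,v_i)\le\lambda.$$
Thus $J(u,t)\cup J(v,t')=I$. After exchanging the two ends if necessary, $j\in J(v,t')$. Either some node is good or Lemma 7(ii) applies, so $\lambda$ is accepted.

It follows that $r^s/\alpha\le\lambda^s\le(\sigma^3r^s)^+\le\sigma^4r^s$. Therefore
$$(1/\sqrt2-4/\kappa)\,r^s\le\underline r^s\le r^s.$$
By Lemma 5, step 3 returns a $(1-1/\sqrt2+10/\kappa)$-solution. This is an $\varepsilon$-solution when the constant $\kappa$ is large enough.

It remains to implement step 1. For given $s$ and $\lambda$, there are at most $|\Gamma|$ distinct radii. The total number of guesses is thus at most $q|\Gamma|^4=O(q\log^4n)$. The partition of each guess is computed in $O(n)$ time. All numbers involved have the form $a+b\sqrt2$ with rational $a,b$ of $O(\log n)$ bits, so comparisons are exact. Sum queries with $z_i\in\{0,1\}$ find the good nodes, the nodes that satisfy (F1), and the nodes that satisfy (F2).

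We test (F3) by random fingerprints. For each guess, draw independent uniform integers $z_i\in\{1,\dots,M\}$ for $i\in I_0$, where $M=n^3q|\Gamma|^4$. Two sum queries give
$$\varphi(u)=\sum_{i\in I_0\cap J(u,t)}z_i,\qquad\varphi'(v)=\sum_{i\in I_0\setminus J(v,t')}z_i.$$
Restrict $\varphi$ to the nodes satisfying (F1) and $\varphi'$ to those satisfying (F2). Then ask the label query with $\ell=t+t'$.

A pair $(u,v)$ that satisfies (F3) always has equal sums. Any other pair has equal sums with probability at most $1/M$. By the union bound, all answers are correct with probability at least $1-1/n$. We use one batch of sum queries and one batch of label queries, each of size $O(q\log^4n)$. Lemma 8, applied with a smaller $\delta$, gives the running time. $\square$

For $\mu>3/2$ and large $\gamma$, Theorem 4 is faster than $n^{\mu+\gamma}$ by a polynomial factor. Under the OV conjecture, Theorems 2 and 4 therefore identify $1-1/\sqrt2$ as the infimum of the errors at which the time $mq$ can be beaten polynomially on such instances.

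## 5 An illustrative example

Take the network of Section 3.3 with $\alpha=7/5$, $h=T=2$ and $A=(10,01)$, and multiply lengths and weights by 5. It has 11 nodes. The links have length 10, the edges at the guards have length 5, and all other edges have length 9.

In Table 2, scenario $s_1$ encodes $(z^1,z^2)=(11,11)$ and scenario $s_2$ encodes $(11,01)$. Scenario $s_0$ is the one added by Lemma 1.

| weights | $g$ | $g'$ | $c_{11}$ | $c_{12}$ | $c_{21}$ | $c_{22}$ | $p$ |
|---|---|---|---|---|---|---|---|
| $s_0$ | 0 | 0 | 0 | 0 | 0 | 0 | 7 |
| $s_1$ | 7 | 7 | 5 | 5 | 5 | 5 | 0 |
| $s_2$ | 7 | 7 | 5 | 5 | 0 | 5 | 0 |

Table 2: Node weights in the example. The ports have weight 0.

The node $p$ has cost 98 under both $s_1$ and $s_2$. No vector of $s_1$ is orthogonal to a vector of $A$, so $p$ is optimal under $s_1$. For $S=\{s_0,s_1\}$, we get $R^*=0$.

Under $s_2$, the vectors $10$ and $z^2=01$ are orthogonal, and the midpoint of $u_{10}u'_2$ has cost 70. This is optimal because $d(g,g')=20$.

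Now let $S=\{s_0,s_1,s_2\}$. A point within distance 4 of $p$ is at distance at least 14 from one of the guards, so its regret under $s_2$ is at least 28. Every other point has regret more than 28 under $s_0$. Hence $R^*=R(p)=28$, while $C^*=98$. One orthogonal pair has moved $R^*/C^*$ from 0 to $2/7\approx0.286$, close to the threshold $1-1/\sqrt2\approx0.293$.

## 6 Conclusions

The method of [5] solves one 1-center problem per scenario. Under the 3-OV conjecture, or the OV conjecture for sparse networks, no exact method saves a polynomial factor over this step, whatever polynomial preprocessing it applies to the network. The minmax cost problem behaves differently, since it reduces to a single 1-center problem [5].

When an error is tolerated and the scenarios are numerous, work can be shared. The time per scenario falls to essentially $m/\varepsilon$, and to essentially $n^{3/2}$ or less once $\varepsilon>1-1/\sqrt2$. These algorithms rely on fast rectangular matrix multiplication and have a large additive term. Their role is to show that the lower bounds cannot be strengthened, and we do not claim that they are practical.

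Three questions remain open. We do not know whether the exponent $3/2$ can be lowered to 1 just above the threshold, nor whether Theorem 1 holds for dense networks under the OV conjecture alone. We also leave open the precise complexity of approximation when $q$ is a small power of $n$.
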